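# The Sharp Rate of Coalitional Gain in the Max $k$-Cut Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max $k$-cut game on a simple unweighted graph, no coalition of at most 7 players can profitably deviate from an optimal coloring. We determine how far this guarantee can be pushed for coalitions of arbitrary size. Let $\varphi$ be the golden ratio, let $\theta_3=1/9$, and let $\theta_k=1/(3\varphi^2)$ for $k\ge4$. We prove that when $q$ players deviate from an optimal coloring, one of them gains at most $\theta_k q$. For $k\ge 4$, the smallest coalition that can obtain a gain of $g$ for each member, over all graphs and optimal colorings, has exactly $\lceil 3\varphi^2g\rceil$ members. Our main result is that no other choice of coloring improves the constant. For all $k\ge3$ and $\varepsilon>0$, there is a graph in which *every* coloring admits a coalition $C$ whose members each gain more than $(\theta_k-\varepsilon)|C|$.

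## 1. Introduction

The max $k$-cut problem asks for a coloring of a graph with $k$ colors that makes as many edges as possible bichromatic. In the *max $k$-cut game*, each vertex chooses its own color and earns one unit for each neighbor with a different color. A standard application is a network of radio towers, each choosing a frequency so as to avoid interference.

An optimal coloring is always a Nash equilibrium, but a group of players may be able to profit by moving together. A coloring is a *$q$-strong equilibrium* ($q$-SE) if no group of at most $q$ players can do so. It is a *strong equilibrium* [1] if no group can.

Gourvès and Monnot [6, 7] showed that optimal colorings are strong equilibria for $k=2$ and 3-SE for every $k$, even with edge weights. They conjectured that strong equilibria always exist. For unweighted graphs, Carosi et al. [2] raised the bound from 3 to 5, and Garuglieri et al. [4] raised it to 7. Both papers conjectured that every optimal coloring is a strong equilibrium.

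Proofs of the latter conjecture were announced in [8, 9]. However, Gogoi [5] disproved it for every $k\geq 3$, using sixteen players who gain one unit each. That paper does not determine the smallest such coalition, and it asks whether a different coloring can always be chosen to be stable.

**Our results.** We measure a deviation by its *rate*: the smallest gain of a member, divided by the number of members. The theorem of [4] excludes deviations from optimal colorings with gain 1 and size at most 7. Gogoi's example has rate $1/16$. Put $\varphi=(1+\sqrt5)/2$ and

$$
\theta_3=\frac19,\qquad \theta_k=\frac1{3\varphi^2}=\frac{3-\sqrt5}{6}=\frac{1}{7.854\ldots}\quad(k\ge4).
$$

For simple unweighted graphs and $k\ge3$ we prove the following.

1. Every deviation from an optimal coloring has rate at most $\theta_k$ (Theorem 1).
2. For $k\ge4$ and every integer $g\ge1$, the least size of a coalition whose members can all gain at least $g$ from an optimal coloring is exactly $\lceil3\varphi^2g\rceil$ (Theorem 2). Thus the number 7 in [4] is the integer part of $3\varphi^2$.
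3. For every $\varepsilon>0$, some graph has a deviation of rate greater than $\theta_k-\varepsilon$ from every coloring, optimal or not (Theorem 3).

Hence $\theta_k$ is the exact threshold for the existence of colorings that exclude all deviations of a higher rate, and optimal colorings attain it. In particular, for small $\varepsilon$ the graphs in the third result have no strong equilibrium.

Section 2 gives the definitions. Section 3 proves the upper bound, and Section 4 contains the two constructions. Section 5 lists the questions that remain.

## 2. Preliminaries

All graphs are finite, simple and unweighted. The set of colors is $K=\{0,\dots,k-1\}$, with $k\ge3$. Given a coloring $\sigma$, the *payoff* $\mu_v(\sigma)$ is the number of neighbors of $v$ whose color differs from $\sigma_v$. The *cut value* $S(\sigma)$ is the number of bichromatic edges, and $\sigma$ is *optimal* if it maximizes $S$.

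If $\gamma\ne\sigma$, we say that the coalition $C=\{v:\gamma_v\ne\sigma_v\}$ *deviates* from $\sigma$ to $\gamma$. The *gain* of $v\in C$ is $\mu_v(\gamma)-\mu_v(\sigma)$. The *rate* of the deviation is

$$
\frac1{|C|}\min_{v\in C}\big(\mu_v(\gamma)-\mu_v(\sigma)\big).
$$

A deviation is *strong* if all gains are positive. A coloring is a $q$-SE if it has no strong deviation with $|C|\le q$, and a *Nash equilibrium* (NE) if it is a 1-SE. Since gains are integers, a coloring that is not a 2-SE has a deviation of rate at least $1/2$.

**Example 1.** Suppose that retuning a group of towers requires each of them to coordinate with the whole group, at a cost of $\theta$ per participant. A joint change of frequencies then pays off for everyone exactly when its rate exceeds $\theta$. We will find the least $\theta$ for which every network has a stable assignment.

## 3. The gain of a coalition at an optimal coloring

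Given a deviation from $\sigma$ to $\gamma$, let $x_{ij}$ be the number of members that move from color $i$ to color $j\neq i$. Put $n_i=\sum_jx_{ij}$. The following lemma refines the edge count of [4, Lemma 1] and [5, Lemma 7] by letting only a part of the coalition move.

**Lemma 1.** *Let $\sigma$ be optimal, and let every member of $C$ gain at least $g>0$. Then, for every set $T$ of ordered pairs of distinct colors,*

$$
g\sum_{(i,j)\in T}x_{ij}\ \le\ \sum_i\sum_{\substack{j<l\\(i,j),(i,l)\in T}}x_{ij}x_{il}\ +\sum_{(i,j)\in T}x_{ij}\sum_{l:\,(j,l)\notin T}x_{jl}. \tag{1}
$$

*Proof.* Let $F=\{v\in C:(\sigma_v,\gamma_v)\in T\}$. Let $\tau$ agree with $\gamma$ on $F$ and with $\sigma$ elsewhere. By optimality,

$$
g|F|\le\sum_{v\in F}\big(\mu_v(\gamma)-\mu_v(\sigma)\big)-\big(S(\tau)-S(\sigma)\big).
$$

Write $\chi_\sigma(e)=1$ if the edge $e$ is monochromatic in $\sigma$, and $\chi_\sigma(e)=0$ otherwise. We evaluate the right-hand side edge by edge.

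- An edge inside $F$ contributes $\chi_\sigma(e)-\chi_\gamma(e)$. This is positive only if its ends leave the same color for different colors.
- An edge from $v\in F$ to $w\in C\setminus F$ contributes $\chi_\tau(e)-\chi_\gamma(e)$. This is positive only if $\gamma_v=\sigma_w$.
- Every other edge contributes 0.

Each contribution is at most 1. The two sums on the right of (1) count the pairs of vertices that can give a positive contribution. ∎

A *system* on a nonempty set $R$ of colors, with gain $g>0$, is an array of nonnegative reals $x_{ij}$, for distinct $i,j\in R$, that satisfies (1) for all $T$ and has $n_i\ge g$ for all $i\in R$. Its *size* is $q=\sum_{i\in R}n_i$.

**Lemma 2.** *Under the hypotheses of Lemma 1, there is a system on at most $k$ colors with gain $g$ and size at most $|C|$.*

*Proof.* If $x_{ij}>0$, then (1) with $T=\{(i,j)\}$ gives $n_j\ge g$. Call a nonempty set $R$ *closed* if $n_i>0$ for all $i\in R$, and $x_{ij}=0$ whenever $i\in R$ and $j\notin R$. The set $\{i:n_i>0\}$ is closed, so we may choose a minimal closed set $R$.

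By minimality, every $j\in R$ has $x_{ij}>0$ for some $i\in R$. Hence $n_j\ge g$. For $T\subseteq R\times R$, inequality (1) involves only entries indexed by $R$, so these entries form a system. ∎

For a system on $\rho$ colors, put $P_i=\sum_{j<l}x_{ij}x_{il}$ and $P=\sum_iP_i$. Taking all pairs in (1), and using the Cauchy–Schwarz inequality, we get

$$
gq\le P,\qquad P_i\le\frac12\Big(1-\frac1{\rho-1}\Big)n_i^2. \tag{2}
$$

In particular $\rho\ge3$.

Multiplying $x$ and $g$ by the same positive number preserves the definition of a system. To prove a bound $q\ge \kappa g$ by contradiction, we may therefore assume that $q=\kappa$ and $g>1$. In that case $n_i>1$ for every $i$, we have $P>q$, and (1) holds with $g$ replaced by 1. We also name the colors so that $n_0$ is largest.

**Proposition 1.** *Every system on three colors satisfies $q\ge9g$.*

*Proof.* Assume that $q=9$ and $g>1$. Write

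$$
a=x_{01},\quad a'=x_{02},\quad b=x_{10},\quad b'=x_{20},\quad c=x_{12},\quad c'=x_{21},
$$

and put $B=b+b'$, $D=c+c'$ and $t=3-B$. Then $n_0=6+t-D$ and

$$
P=aa'+bc+b'c'>9.
$$

Three numbers in $[1,5]$ with sum 9 have squares summing to at most 35. Hence (2) forces $n_0>5$, that is,

$$
D<1+t. \tag{3}
$$

It follows that $bc+b'c'\le(n_1^2+n_2^2)/4\le5/2$, so $aa'>13/2$. Put $u=a-1$ and $u'=a'-1$. As $5<n_0<7$, both $u+u'$ and $uu'=aa'-n_0+1$ are positive. Thus $u,u'>0$, and by symmetry we may assume $u\ge u'$.

The set $T=\{(1,2),(2,1)\}$ gives $D\le cb'+c'b$. Therefore $bc+b'c'\le D(B-1)$, and $B\ge1$ if $D>0$. We obtain $n_0^2/4+D(B-1)>9$, which expands to

$$
t^2+(12-6D)t>4D-D^2. \tag{4}
$$

The set $T=\{(0,1),(1,0),(1,2),(2,1)\}$ and its image under the exchange of colors 1 and 2 give

$$
a+D\le bu'+cB,\qquad a'+D\le b'u+c'B.
$$

Multiply these by $u$ and $u'$ respectively, and add. Put $U=u+u'$ and $w=u-u'$. Since $cu+c'u'\le Du=D(U+w)/2$, we get

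$$
4U\le(B-2)(U^2+2DU)-(B+2)w^2+2BDw.
$$

The last two terms sum to at most

$$
\frac{B^2D^2}{B+2}=(B-2)D^2+\frac{4D^2}{B+2}.
$$

Substituting $B=3-t$ and $U=4+t-D$ now yields

$$
12t+7t^2+t^3\le4D+\frac{4D^2}{5-t}. \tag{5}
$$

Suppose that $t\le0.3D$. By (3), $D<10/7$ and $t>-1$. In this range the left-hand side of (4) increases with $t$. It is therefore at most $3.6D-1.71D^2$, contradicting (4).

Hence $t>0.3D\geq 0$. Subtracting (4) from (5) gives

$$
6t^2+t^3+6Dt<D^2\Big(1+\frac4{5-t}\Big).
$$

This forces $D>0$, so $B\geq1$ and $t\le2$. The right-hand side is then at most $7D^2/3$. The left-hand side exceeds $2.34D^2$, a contradiction. ∎

**Proposition 2.** *Every system on at least four colors satisfies $q\ge3\varphi^2g$.*

*Proof.* Assume that $q=3\varphi^2=3\varphi+3$ and $g>1$. If $\rho=5$, then (2) gives $P\le\frac38((q-4)^2+4)<7.1$. If $\rho\ge6$, it gives $P\le\frac12((q-5)^2+5)<6.6$. Both contradict $P>q$, so $\rho=4$.

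For $j=1,2,3$, write $n_j=1+e_j$. Put $E=e_1+e_2+e_3$ and $N=n_0=3\varphi-E$. Then

$$
q-\frac{N^2}3=2\varphi E-\frac{E^2}3. \tag{6}
$$

By (2), we have $P\le N^2/3+1+2E/3+E^2/3$. Thus $P>q$ implies

$$
2E^2-(6\varphi-2)E+3>0.
$$

This polynomial is negative on $[0.44,3]$, while $N\ge q/4$ gives $E<3$. Consequently $E<0.44$ and $N>4.4$.

Let $J=\{j:x_{0j}\le4/5\}$, so that $|J|\le2$. The numbers $z_j=x_{0j}-N/3$ sum to zero, and $z_j<-2/3$ for $j\in J$. Hence $\sum_j z_j^2\ge2/3$ if $|J|=1$, and $\sum_j z_j^2\ge8/3$ if $|J|=2$. In all cases,

$$
P_0=\frac{N^2}3-\frac12\sum_jz_j^2\le\frac{N^2}3-\frac{|J|}3. \tag{7}
$$

For $j\in J$, we use the bound $P_j\le 1/3+2e_j/3+e_j^2/3$ from (2).

Now let $j\notin J$, and let $l,l'$ be the other two nonzero colors. The set $T=\{(0,j),(j,l)\}$ gives

$$
x_{jl}(x_{0j}-e_l)\le e_jx_{0j}.
$$

Since $x_{0j}-e_l>1/3$, we obtain $x_{jl}\le e_j(1+3e_l)$. The same holds for $l'$. Thus $y=x_{jl}+x_{jl'}$ is at most $2e_j+3e_j(E-e_j)$, and

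$$
P_j\le(1+e_j-y)y+\frac{y^2}4\le y+\frac{e_j^2}3\le 2e_j+3e_j(E-e_j)+\frac{e_j^2}3.
$$

Summing these bounds, and using $\sum_j e_j^2\ge E^2/3$, we find

$$
P_1+P_2+P_3\le\frac{|J|}3+2E+3E^2-\frac83\sum_je_j^2\le\frac{|J|}3+2E+\frac{19}9E^2\le\frac{|J|}3+3E.
$$

Together with (7), this gives $P\le N^2/3+3E$. By (6) and $E<0.44$, this is at most $q$, a contradiction. ∎

**Theorem 1.** *For $k\ge3$, every deviation from an optimal coloring has rate at most $\theta_k$.*

*Proof.* We may assume that the smallest gain $g$ is positive. Apply Lemma 2, and then Proposition 1 or Proposition 2. For $k=3$ the system has three colors, so $|C|\ge9g$. For $k\ge4$ we get $|C|\ge\min(9,3\varphi^2)\,g=3\varphi^2g$. ∎

Taking $g=1$ recovers the theorem of [4].

## 4. The non-existence of more resilient colorings

We first work in a more flexible game. A *game with tolls* $\Gamma$ consists of a graph $H$ and nonnegative integers $f_v(c)$, for $v\in V(H)$ and $c\in K$. The *cost* of $v$ in color $c$ is $f_v(c)$ plus the number of its neighbors of color $c$. Gains are decreases in cost, and equilibria are defined as before. The *potential* of a coloring is the number of monochromatic edges plus the sum of the tolls paid. This is the cost version of the games with color-dependent profits in [3].

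Tolls can be simulated by anchor vertices of known colors, as in [5]. We need a simulation that works in every Nash equilibrium. We obtain it from a standard union bound of the kind used to construct expanders.

**Lemma 3.** *For every game with tolls $\Gamma$ on a graph $H$, there is a graph $G$ with the following property. For every NE $\sigma$ of $G$, there is a copy $H'$ of $H$ in $G$ such that fixing $\sigma$ outside $H'$ leaves exactly the game $\Gamma$ on $H'$. That is, each payoff in $H'$ is a constant minus the corresponding cost, and the cut value is a constant minus the potential.*

*Proof.* Let $L\ge1$ be an integer bounding all tolls, and let $Z$ be a clique on $M\ge4kL$ vertices. A *frame* is an injection $\psi:K\times\{1,\dots,L\}\to Z$. It is *good* for a coloring of $Z$ if every $\psi(c,i)$ has color $c$. Call a coloring of $Z$ *spread* if it uses each color at least $M/(2k)$ times.

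For a fixed spread coloring, a uniformly random frame is good with probability at least $p=(4k)^{-kL}$. Choose $kM/p$ frames independently. The probability that some spread coloring has no good frame is at most $k^Me^{-kM}<1$. Fix a choice for which every spread coloring has one.

For each chosen frame $\psi$, add a separate copy of $H$. For every $v$ and $c$, join the copy of $v$ to $\psi(c,1),\dots,\psi(c,f_v(c))$. A copy whose frame is good has the required property.

It remains to show that every NE is spread on $Z$ when $M$ is large. At most $\kappa M$ edges leave $Z$, where $\kappa$ does not depend on $M$. Hence at most $4k\kappa$ vertices of $Z$ have more than $M/(4k)$ neighbors outside $Z$.

Take $M>4k^2\kappa$. The largest color class of $Z$ then contains a vertex $z$ with at most $M/(4k)$ outside neighbors. This vertex has at least $M/k-1$ neighbors of its own color. If some color occurred fewer than $M/(2k)$ times on $Z$, then $z$ would have fewer than $3M/(4k)\le M/k-1$ neighbors of that color. It would gain by switching, which is impossible in an NE. ∎

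In both constructions, each vertex has a *home* color and a *target* color. An *outgoing* vertex of index $j\ne0$ has home 0 and target $j$. An *incoming* vertex of index $j\neq 0$ has home $j$ and target 0. We give all other colors tolls so high that they are strictly dominated, so we can ignore them.

Let $\eta$ be the coloring in which every vertex is at home. A vertex has *moved* if it has its target color. Its *margin* is its cost in the target color minus its cost at home. By choosing the two remaining tolls, we can make the margin of $v$ in $\eta$ any prescribed integer $d_v$. In general,

$$
\text{the margin of }v\text{ equals }\ d_v+\sum_{w\text{ a moved neighbor of }v}J_{vw}. \tag{8}
$$

Here $|J_{vw}|=2$ if $v$ and $w$ have the same index, and $|J_{vw}|=1$ otherwise. The sign is positive if both are outgoing or both are incoming, and negative otherwise. In an NE, moved vertices have margin at most 0, and vertices at home have margin at least 0.

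The *core* of order $r$ consists of independent sets $A_1,\dots,A_r$ and $B_1,\dots,B_r$. The vertices of $A_j$ are outgoing of index $j$, and those of $B_j$ are incoming of index $j$. We join $A_i$ completely to $A_j$ for $i\ne j$, and we join every $A_i$ completely to every $B_j$. There are no other edges in the core. Its pattern of moves extends that of the four weighted players in [2, Proposition 2].

We give all vertices of the sets $A_j$ the same value $d_A$, and all vertices of the sets $B_j$ the same value $d_B$. If the whole core moves from $\eta$ and nobody else does, then

$$
u\in A_j\ \text{ gains }\ |B_j|-d_A,\qquad v\in B_j\ \text{ gains }\ \sum_i|A_i|-d_B. \tag{9}
$$

We write $X_j$ and $Y_j$ for the numbers of moved vertices in $A_j$ and $B_j$.

**Theorem 2.** *Let $k\ge4$, and let $g\ge1$ be an integer. Over all graphs and optimal colorings, the least size of a deviating coalition whose members all gain at least $g$ is $\lceil3\varphi^2g\rceil$.*

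*Proof.* Theorem 1 gives the lower bound. For the example, let $\beta=\lceil3\varphi g\rceil$. Split $\beta$ into integers $a_1,a_2,a_3$ that differ by at most 1. Take the core of order 3 with

$$
|A_j|=a_j,\qquad |B_j|=g,\qquad d_A=0,\qquad d_B=\beta-g.
$$

It has $\beta+3g=\lceil3\varphi^2g\rceil$ vertices. By (9), each of them gains $g$ when all move.

We claim that $\eta$ minimizes the potential. Put $X=X_1+X_2+X_3$. Moving vertices one at a time and using (8), we find that the potential exceeds that of $\eta$ by

$$
\Phi=X_1X_2+X_1X_3+X_2X_3+\sum_jY_j(\beta-g-X-X_j).
$$

For $g=1$, the sizes $a_j$ are $2,2,1$. For $g\ge2$, they are all at least $3g/2$. Indeed, $\beta=10,15,20,25$ for $g=2,3,4,5$, and $\beta\ge 9g/2+2$ for $g\ge6$.

Since $\Phi$ is multilinear, it suffices to consider $X_j\in\{0,a_j\}$ and $Y_j\in\{0,g\}$. Let $I=\{j:X_j=a_j\}$. For $j\notin I$, the coefficient of $Y_j$ is at least $a_j-g\ge0$, so we may take $Y_j=0$. This settles $I=\emptyset$. Up to renaming the indices, three cases remain.

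- If $I=\{1\}$, the coefficient of $Y_1$ is $a_2+a_3-a_1-g$. This is nonnegative for the sizes above.
- If $I=\{1,2\}$, the coefficients of $Y_1$ and $Y_2$ are nonpositive. The minimum is $(a_1-g)(a_2-g)+g(2a_3-3g)$, which is nonnegative for the sizes above.
- If $I=\{1,2,3\}$, the minimum is $\lfloor\beta^2/3\rfloor-g\beta-3g^2$. This is nonnegative because $\beta\ge3\varphi g$.

The claim follows. Now apply Lemma 3 and take an optimal coloring of $G$, which is an NE. Recoloring the copy $H'$ according to $\eta$ keeps the coloring optimal. From this coloring, the vertices of $H'$ have the required deviation. ∎

Theorem 2 exhibits one unstable coloring. To destabilize all colorings, we add vertices that make $\eta$ the only possible 2-SE. They stay at home during the deviation, and they cost the coalition only a vanishing fraction of its gain. Some of them act as logic gates, a familiar device in local search reductions [10].

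Put

$$
(r,\lambda)=(2,1/3)\ \text{ if }k=3,\qquad (r,\lambda)=(3,0)\ \text{ if }k\ge4.
$$

Choose positive integers $\ell$ and $\ell'\le2\ell$, and set

$$
m=24\ell,\qquad a=\ell' m,\qquad b=\ell m.
$$

Let $s_1=2$, and let $s_j=1$ for $j>1$. Take the core of order $r$ in which:

- $A_j$ is divided into $s_j\ell'$ *blocks* of size $m/s_j$, so that $|A_j|=a$;
- $B_j$ is divided into $s_j\ell$ blocks of size $(m-2)/s_j$, so that $|B_j|=b-2\ell$.

Set

$$
d_A=\lambda b+2m,\qquad d_B=(2-\lambda)a+(r-1)a\Big(1-\frac a{2b}\Big)+1.
$$

Add the following incoming vertices, each with no neighbors other than those listed.

- **Guards.** For each block $U\subseteq A_j$ and each integer $t$ with $0<t<|U|$, add one vertex of index $j$, joined to all of $U$, with $d=2t$.
- **Relays.** For all $i\ne j$ and all blocks $V\subseteq B_j$, $U\subseteq A_j$ and $W\subseteq A_i$, add $m/(2\ell s_j^2s_i)$ vertices of index 1, joined to all of $V\cup U\cup W$, with $d=m+1$. We say that they belong to the triple $(V,U,W)$.
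- **Short relays.** For each $j$ and all blocks $V\subseteq B_j$ and $U\subseteq A_j$, add $\lambda m/s_j^2$ vertices of index 1, joined to all of $V\cup U$, with $d=1$.

All these numbers are integers. Between a relay of either kind and a neighbor in $A_j$ we have $J=-s_j$. For a neighbor in $B_j$ we have $J=s_j$. Call the resulting game $\Gamma^*$.

**Proposition 3.** *The game $\Gamma^*$ has no 2-SE other than $\eta$.*

*Proof.* Consider a 2-SE. For a block $U$, let $x(U)$ be its number of moved vertices. Put $Z_j=\sum_{i\ne j}X_i$.

*Step 1: each block $U\subseteq A_j$ has either moved entirely or not moved at all.* Suppose that $0<x(U)<|U|$. By (8), all vertices of $U$ have the same margin. Both colors occur in $U$, so this margin is 0. The guard of $U$ with $t=x(U)$ also has margin $2t-2x(U)=0$.

Choose $u\in U$ whose color differs from that of this guard. The two vertices are adjacent, and each is indifferent between colors 0 and $j$. If they exchange colors, each gains 1, a contradiction.

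*Step 2: the relays are determined by the sets $A_j$.* A relay of $(V,U,W)$ has margin

$$
m+1+s_jx(V)-s_jx(U)-s_ix(W).
$$

If both $U$ and $W$ have moved, this is at most $-1$. Otherwise it is at least 1. Thus the relay has moved exactly when both $U$ and $W$ have moved. Likewise, a short relay has margin $1+s_jx(V)-s_jx(U)$, so it has moved exactly when $U$ has moved.

*Step 3: no vertex of any $B_j$ has moved.* Let $v\in B_j$. By Step 1, each $A_i$ contains $s_iX_i/m$ moved blocks. By Step 2, the relays contribute

$$
s_j\sum_{i\ne j}\frac{s_jX_j}m\cdot\frac{s_iX_i}m\cdot\frac m{2\ell s_j^2s_i}=\frac{X_jZ_j}{2b}
$$

to the margin of $v$. The short relays contribute $s_j(s_jX_j/m)(\lambda m/s_j^2)=\lambda X_j$. The core contributes $-2X_j-Z_j$. The margin is therefore

$$
d_B-(2-\lambda)X_j-Z_j+\frac{X_jZ_j}{2b}.
$$

We have $a\le2b$ and $r-1\le2-\lambda$. Hence this expression is nonincreasing in each variable on $[0,a]\times[0,(r-1)a]$. At the upper corner it equals 1. The margin is positive, so $v$ is at home.

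*Step 4: no vertex of any $A_j$ has moved.* Suppose that $u$ lies in a moved block $U\subseteq A_j$. By Step 3, the core contributes $Z_j$ to its margin.

Fix $i\ne j$. The number of moved relays whose triple has $U$ in the second position and a block of $A_i$ in the third is

$$
s_j\ell\cdot\frac{s_iX_i}m\cdot\frac m{2\ell s_j^2s_i}=\frac{X_i}{2s_j}.
$$

The number whose triple has a block of $A_i$ in the second position and $U$ in the third is

$$
s_i\ell\cdot\frac{s_iX_i}m\cdot\frac m{2\ell s_i^2s_j}=\frac{X_i}{2s_j}.
$$

Each of these relays contributes $-s_j$. Summing over $i$, they contribute $-Z_j$ and cancel the core.

The short relays contribute $-s_j(s_j\ell)(\lambda m/s_j^2)=-\lambda b$. The guards contribute more than $-2m$. The margin of $u$ thus exceeds $d_A-\lambda b-2m=0$, a contradiction.

The whole core is now at home. Every added vertex then has positive margin, so it is at home too. ∎

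We can now prove the main result.

**Theorem 3.** *For every $k\ge3$ and $\varepsilon>0$, there is a simple unweighted graph in which every $k$-coloring admits a deviation of rate greater than $\theta_k-\varepsilon$. Moreover, the graph can be chosen so that every 2-SE admits such a deviation in which all gains exceed any prescribed constant.*

*Proof.* Apply Lemma 3 to $\Gamma^*$. A coloring of the resulting graph that is not a 2-SE has a deviation of rate at least $1/2>\theta_k$.

Now let $\sigma$ be a 2-SE. Its restriction to the copy $H'$ is a 2-SE of $\Gamma^*$, so it equals $\eta$ by Proposition 3. Let the core $C$ of this copy move. Then $|C|\le r(a+b)$. By (9), the gains in the sets $A_j$ and in the sets $B_j$ are, respectively,

$$
(1-\lambda)b-2\ell-2m\qquad\text{and}\qquad\frac{(r-1)a^2}{2b}-(1-\lambda)a-1.
$$

Let $\ell\to\infty$. Since $b=24\ell^2$ and $m=24\ell$, the terms $2\ell+2m$ and $1$ are $o(b)$.

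If $k=3$, take $\ell'=2\ell$. Both gains are $(2/3-o(1))b$, and $|C|\le6b$. The rate is at least $1/9-o(1)$.

If $k\ge4$, take $\ell'=\lceil\varphi\ell\rceil$. Then $a/b\to\varphi$. Since $\varphi^2-\varphi=1$, both gains are $(1+o(1))b$, while $|C|\le(3\varphi^2+o(1))b$. The rate is at least $1/(3\varphi^2)-o(1)$.

In both cases the gains tend to infinity. ∎

Theorems 1 and 3 together give the exact threshold.

**Corollary 1.** *Let $k\ge3$ and $\theta\geq0$. Every simple unweighted graph has a $k$-coloring with no deviation of rate greater than $\theta$ if and only if $\theta\ge\theta_k$.*

In Example 1, a coordination cost of $\theta_k$ per participant makes every optimal assignment stable. At any smaller cost, some network has no stable assignment.

## 5. Conclusions and future developments

The 7-SE theorem is the first case of a linear law: a coalition needs $g/\theta_k$ members to secure a gain of $g$ for each of them at an optimal coloring. No other rule for choosing a coloring guarantees a better constant.

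Three questions remain.

- Theorem 2 gives the exact coalition size only for $k\ge4$. For $k=3$ we have determined the best constant, but not the exact size for each $g$.
- Theorem 3 uses large coalitions. For $k\ge4$, an optimal coloring need not be an 8-SE, but our results do not decide whether every graph has some 8-SE.
- Our graphs contain large cliques. The case of planar graphs with three colors, raised in [4], is not settled by these constructions.
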